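\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Identifiability by Coordinate Exchange:\\
A Jacobian-Free Proof for Zero-Action-Anchored Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The IADD model of Liang et al.\ splits a transition into an action stage and an action-free evolution stage. Its main structural guarantee is that the intermediate state is identifiable: the observable block exactly, and the latent block up to a permutation and scalar diffeomorphisms. The existing proof of the latent part follows the standard route in nonlinear independent component analysis, which differentiates the unknown change of coordinates twice and analyzes its Jacobian. We give an elementary proof that never differentiates this map. Exchanging one coordinate between two latent points preserves their joint likelihood. By the mean value theorem and the variability condition, such an exchange can only exchange coordinates in the other model as well. Each coordinate of one model is therefore a function of a single coordinate of the other. The argument proves the full statement, needs no differentiability of the evolution mechanisms, and gives the scalar maps explicitly.
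\end{abstract}

\section{Introduction}
\label{sec:introduction}

The hidden variables of a learned dynamics model can be interpreted only to the extent that the observed transitions determine them. Liang et al.~\cite{liang} study this question for Intervention-Aware Dynamics Decoupling (IADD), in which an action produces an intermediate state and the environment then evolves that state. They show that a reference zero action fixes the observable block of the intermediate state, and that variation across state-action contexts separates the coordinates of the latent block \cite[Theorems~1 and~2]{liang}. We take this two-part identifiability statement as their main theorem. Nearly all of its difficulty lies in the latent part.

Two models with the same transition law are related by an unknown map $H$ between their latent spaces, and one must show that $H$ acts coordinate by coordinate. The established method, due to Hyv\"arinen, Sasaki and Turner~\cite{hst}, applies the change-of-variables formula, takes mixed second derivatives through $H$, finds the zero pattern of its Jacobian, and integrates. However, this requires $H$ to be a $C^2$ diffeomorphism from the outset, whereas the IADD assumption on the evolution mechanisms supplies only a homeomorphism.

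In this work, we compare pairs of points instead. Take latent points $x,x'$ and exchange their $i$th coordinates to obtain $w,w'$. Since the coordinates are independent, the two pairs have the same joint likelihood in every context. Suppose for illustration that the second model is Gaussian, with freely varying means and variances. Its likelihood ratios for a pair then reveal the sum and the sum of squares of each coordinate. These two numbers determine an unordered pair, so
\begin{equation}
\label{eq:idea}
\{H_j(x),H_j(x')\}=\{H_j(w),H_j(w')\}\qquad\text{for every }j.
\end{equation}
A function with this exchange property depends on only one coordinate. For general densities, the mean value theorem gives Eq.~\eqref{eq:idea} for nearby points, and a telescoping sum gives it for all points.

This work makes three contributions:
\begin{enumerate}
\item We prove the identifiability theorem with no Jacobian and no multivariable chain rule. Only functions of one real variable are differentiated.
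\item We remove the differentiability assumptions on both evolution mechanisms and on one of the two density families. This also bypasses a regularity step that is left unjustified in~\cite{liang}.
\item For completeness, we record a short standard proof, under explicit conditions, of the separate double-robustness guarantee in~\cite{liang}.
\end{enumerate}

\section{Related Work}
\label{sec:related}

The closest work is the auxiliary-variable theory of nonlinear independent component analysis (ICA) in~\cite{hst}. The variability condition comes from that paper, as does the idea of using it to invert a linear system in $2d$ unknowns. Our Lemma~\ref{lem:pairs} is a finite-difference counterpart of that step. The proof in~\cite{hst} is the simplest earlier one known to us for this nonparametric setting, and it recurs in later work such as \cite{kong,zheng,liang}. It assumes that the mixing map and its inverse are both $C^2$.

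The preliminary reductions are also known. Xi and Bloem-Reddy~\cite{xi} show that equivalent injective generative models differ by a transport of their latent laws. Yi et al.~\cite{yi} use the classical invariance of likelihood ratios to describe such transports without smoothness, but return to the mixed derivatives of~\cite{hst} when they treat nonlinear ICA. Nonsmooth mixing maps are handled in \cite{kivva,wu} for a different class, namely piecewise-affine maps with Gaussian-mixture latents. Finite differences have long been used in linear ICA, in the proof of the Darmois--Skitovich theorem~\cite{klr}, and the four-corner identity for additive functions is classical. We are not aware of an earlier proof of the present theorem through the exchange property~\eqref{eq:idea}.

For policy learning, the product-remainder argument behind Theorem~\ref{thm:dr} belongs to doubly robust and targeted estimation \cite{rrz,tmle}; see~\cite{ku} for policy gradients. We claim no novelty for it. None of our proofs relies on a result from the papers cited here.

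\section{Background}
\label{sec:background}

We recall the model of~\cite{liang}. A \emph{context} is a reachable state-action pair $u=(s,a)$. The next state is generated by
\begin{equation}
\tilde s_o=p_{\mathrm{act},o}(u),\qquad
\tilde s_l\sim P_u,\qquad
s_{\mathrm{next}}=p_{\mathrm{env}}(\tilde s_o,\tilde s_l),
\end{equation}
where $p_{\mathrm{act},o}$ and $p_{\mathrm{env}}$ are deterministic and $P_u$ is a law on $\mathbb R^d$. The zero action $a_0$ satisfies the \emph{anchor} condition $p_{\mathrm{act},o}(s,a_0)=s$. The model is \emph{factorized} if each $P_u$ has a density $\prod_{i=1}^d p_i(x_i\mid u)$.

Bars denote a second anchored model of the same dimensions. The two models are \emph{equivalent} if they give the same next-state law in every context. Their intermediate states are compared by matching those that produce the same next state. Supports are taken relative to the reachable sets. A context is \emph{covered} if every point of its next-state support lies in the next-state support of some context $(s,a_0)$.

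\section{Methodology}
\label{sec:method}

\subsection{Identifying the Intermediate State}

We begin with the observable block.

\begin{theorem}
\label{thm:obs}
\textbf{(Observable block; \cite[Theorem~1]{liang}.)}
Let two equivalent anchored models satisfy:
\begin{itemize}
\item A1 (\underline{Invertible evolution}): The maps $p_{\mathrm{env}}$ and $\bar p_{\mathrm{env}}$ are $C^2$ bijections from their reachable intermediate sets onto the common reachable next-state set, and their inverses are continuous.
\end{itemize}
Then $\bar p_{\mathrm{act},o}(u)=p_{\mathrm{act},o}(u)$ for every covered context $u$.
\end{theorem}

The reason is that both models must decode a next state reachable from $(s,a_0)$ to the observable value $s$.

For the latent block, fix an observable value $o$ attained by a covered context. Let $\mathcal U$ be the set of covered contexts with $p_{\mathrm{act},o}(u)=o$, and fix $u_0\in\mathcal U$.

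\begin{theorem}
\label{thm:lat}
\textbf{(Latent block; \cite[Theorem~2]{liang}.)}
In the setting of Theorem~\ref{thm:obs}, let both models be factorized and satisfy:
\begin{itemize}
\item B1 (\underline{Regularity}): For $u\in\mathcal U$, the supports of $P_u$ and $\bar P_u$ are products of intervals $\mathcal X=\prod_i I_i$ and $\mathcal Y=\prod_j J_j$. The component densities are positive and $C^2$ on these intervals.
\item B2 (\underline{Variability}): Put $f_{u,j}=\log\bar p_j(\cdot\mid u)-\log\bar p_j(\cdot\mid u_0)$. For every $y\in\mathcal Y$ there are $2d$ contexts $u\in\mathcal U$ whose vectors
\[
\bigl(f'_{u,1}(y_1),\dots,f'_{u,d}(y_d),\ f''_{u,1}(y_1),\dots,f''_{u,d}(y_d)\bigr)
\]
are linearly independent.
\end{itemize}
Then there are a permutation $\sigma$ and diffeomorphisms $h_j:I_{\sigma(j)}\to J_j$, which may depend on $o$, such that
\begin{equation}
\bar s_{l,j}=h_j\bigl(\tilde s_{l,\sigma(j)}\bigr),\qquad j=1,\dots,d.
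\end{equation}
Moreover, if $F_i$ and $\bar F_j$ are the marginal distribution functions of $P_{u_0}$ and $\bar P_{u_0}$, then
\begin{equation}
\label{eq:quantile}
h_j=\bar F_j^{-1}\circ F_{\sigma(j)}
\qquad\text{or}\qquad
h_j=\bar F_j^{-1}\circ\bigl(1-F_{\sigma(j)}\bigr).
\end{equation}
\end{theorem}

B2 is the full-rank condition of \cite[Appendix~D]{liang}, and its contexts may depend on $y$. The intervals may be unbounded and may contain their endpoints. B1 uses one support for all of $\mathcal U$, as the log-ratios in~\cite{liang} implicitly do.\footnote{One may also allow open supports that vary with $u$. B2 is then defined only if the support for $u_0$ contains every reachable $y$, and each $y$ lies in the supports for its $2d$ contexts. Let $\mathcal X,\mathcal Y$ be the supports for $u_0$. Eq.~\eqref{eq:ratio} holds on the support of $P_u$, and the proof is unchanged once the neighborhood in Lemma~\ref{lem:pairs} is chosen inside those $2d$ supports.} The proofs are in Appendices~\ref{app:obs} and~\ref{app:lat}.

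\subsection{Estimating the Policy Gradient}

The policy-learning guarantee of~\cite{liang} is independent of identifiability. Let $P$ be the law of a replay observation $(S,A,Y)$, where $Y$ is the ideal Bellman target, and let $P_n$ be the empirical law. Write $e(a\mid s)$ for the replay action density, $Q(s,a)=\mathbb E[Y\mid s,a]$ for the action value, and $\widehat e,\widehat Q$ for the estimated density and the targeted critic. Define
\[
k=\pi_\theta\nabla_\theta\log\pi_\theta,\qquad
(Kq)(s)=\int k(s,a)\,q(s,a)\,da,\qquad
R=k\,(Y-\widehat Q)/\widehat e.
\]
The gradient target is $\psi=P[KQ]$ and its estimator is $\widehat\psi=P_n[K\widehat Q]$. Norms are taken in $L^2(P)$ with the fitted functions held fixed.

\begin{theorem}
\label{thm:dr}
\textbf{(Double robustness; cf.\ \cite[Theorem~4]{liang}.)}
Assume:
\begin{itemize}
\item C1 (\underline{Overlap and moments}): $e,\widehat e\ge c>0$ on the action set, $k,Y\in L^2(P)$, and $\|\widehat Q\|=O_P(1)$.
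\item C2 (\underline{Empirical averages}): $(P_n-P)[K\widehat Q+R]=o_P(1)$.
\item C3 (\underline{Score equation}): $P_n[R]=o_P(1)$.
\end{itemize}
If $\|\widehat Q-Q\|=o_P(1)$ or $\|\widehat e-e\|=o_P(1)$, then $\widehat\psi-\psi=o_P(1)$.
\end{theorem}

Conditions C1--C3 are our explicit reading of the hypotheses in~\cite{liang}. The appendix of that paper states its conditions, and carries out its proof, for the curve $a\mapsto\mathbb E[Q(S,a)]$ rather than for $\psi$. Appendix~\ref{app:dr} treats $\psi$ directly.

\section{Comparison with the Differential Proof}
\label{sec:comparison}

We compare the identifiability proofs through two questions.

\textbf{Which steps disappear? (Q1).}
Table~\ref{tab:compare} lists them. Both proofs invert one $2d\times2d$ matrix, which is how B2 enters. Here that happens in a lemma about a single family of densities, in which $H$ does not appear. The structure of $H$ then follows from its values at the corners of rectangles. These rectangles may be arbitrarily large, so there are no local permutations to reconcile.

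\begin{table}[h]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:lat}.}
\label{tab:compare}
\begin{tabular}{|p{0.17\textwidth}|p{0.43\textwidth}|p{0.28\textwidth}|}
\hline
\textbf{Task} & \textbf{Differential proof \cite{hst,liang}} & \textbf{Exchange proof}\\
\hline
Regularity of $H$ & $C^2$, with nonsingular Jacobian & Homeomorphism\\
\hline
Log-ratio identity & Change of variables and cancellation of determinants & Uniqueness of densities\\
\hline
Use of B2 & Second-order chain rule through $H$ & One-variable mean value theorem\\
\hline
Local to global & Zero pattern of the Jacobian, constancy of the pattern, integration & Telescoping over a grid\\
\hline
Smoothness of $h_j$ & Inherited from the smoothness required of $H$ & Read from Eq.~\eqref{eq:quantile}\\
\hline
\end{tabular}
\end{table}

\textbf{Which hypotheses are used? (Q2).}
From A1 we use only that the mechanisms are homeomorphisms. The unbarred densities need only be positive and continuous, in which case each $h_j$ is a $C^1$ diffeomorphism. Under all of B1 it is a $C^3$ diffeomorphism.

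This economy matters for the theorem as originally stated. The proof in~\cite{liang} infers from A1 that $H$ and $H^{-1}$ are $C^2$, but A1 alone does not imply this. On a one-dimensional latent space, the mechanisms $x\mapsto x$ and $y\mapsto y^3$ satisfy A1 and give $H(x)=x^{1/3}$. The differential proof therefore needs an additional regularity argument based on B1 and B2. In the exchange proof, the regularity of $H$ is part of the conclusion.

\section{Conclusion}

Identifiability of the IADD intermediate state follows from two observations. A next state shared with a zero-action context fixes the observable block, and the invariance of likelihood under coordinate exchange separates the latent block. Neither requires a derivative of the evolution mechanism. As in the original theorem, the result is a population statement that relies on injective evolution, zero-action coverage, and sufficient variability.

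\appendices

\section{Proof of Theorem~\ref{thm:obs}}
\label{app:obs}

\begin{proof}
Choose a point $q$ in the next-state supports of both $u$ and some context $(s,a_0)$. A homeomorphism carries the support of a law onto the support of its image. Hence $p_{\mathrm{env}}^{-1}(q)$ lies in the intermediate supports of both contexts. Its observable block therefore equals both $p_{\mathrm{act},o}(u)$ and $p_{\mathrm{act},o}(s,a_0)=s$. The barred model has the same next-state supports, so the same $q$ gives $\bar p_{\mathrm{act},o}(u)=s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lat}}
\label{app:lat}

For $u\in\mathcal U$, write the log-likelihood ratios of the two models against $u_0$ as
\[
\ell_u(x)=\sum_{i=1}^d\log\frac{p_i(x_i\mid u)}{p_i(x_i\mid u_0)},
\qquad
\bar\ell_u(y)=\sum_{j=1}^d f_{u,j}(y_j).
\]

\begin{lemma}
\label{lem:pairs}
Every $y^0\in\mathcal Y$ has an open neighborhood $N$ in $\mathcal Y$ with the following property. If $y,y',z,z'\in N$ and
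\begin{equation}
\label{eq:pairs}
\bar\ell_u(y)+\bar\ell_u(y')=\bar\ell_u(z)+\bar\ell_u(z')\qquad\text{for all }u\in\mathcal U,
\end{equation}
then $\{y_j,y'_j\}=\{z_j,z'_j\}$ as unordered pairs for every $j$.
\end{lemma}

\begin{proof}
Take the $2d$ contexts that B2 provides at $y^0$. If $y_j^0$ is an endpoint of $J_j$, continue each $f_{u,j}$ past it by its second-order Taylor polynomial. Thus each $f_{u,j}$ is $C^2$ on an open interval around $y^0_j$. For four points near $y^0$, put
\[
m_j=z_j+z'_j-y_j,\qquad
\alpha_j=y'_j-m_j,\qquad
\beta_j=(z_j-y_j)(z'_j-y_j).
\]
For $f=f_{u,j}$, the mean value theorem gives
\begin{align*}
f(y'_j)-f(m_j)&=f'(\xi_{u,j})\,\alpha_j,\\
f(m_j)-f(z_j)-f(z'_j)+f(y_j)&=f''(\eta_{u,j})\,\beta_j.
\end{align*}
For the second line, apply it to $t\mapsto f(t+z'_j-y_j)-f(t)$ between $y_j$ and $z_j$, and then to $f'$. The points $\xi_{u,j},\eta_{u,j}$ lie in the interval spanned by $y_j,y'_j,z_j,z'_j,m_j$, so they tend uniformly to $y_j^0$ as $N$ shrinks. Adding the two lines and summing over $j$, Eq.~\eqref{eq:pairs} becomes
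\[
\sum_{j=1}^d\bigl[f'_{u,j}(\xi_{u,j})\,\alpha_j+f''_{u,j}(\eta_{u,j})\,\beta_j\bigr]=0
\]
for each of the $2d$ contexts. For small $N$, the matrix of this system is entrywise close to the invertible matrix in B2, and so is invertible. Hence all $\alpha_j$ and $\beta_j$ vanish. Now $\beta_j=0$ says that $y_j$ is one of $z_j,z'_j$, and $\alpha_j=0$ says that $y'_j$ is the other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lat}]
\emph{Step 1: Likelihood ratios agree.}
By Theorem~\ref{thm:obs} and B1, the intermediate supports for $u\in\mathcal U$ are $\{o\}\times\mathcal X$ and $\{o\}\times\mathcal Y$. By A1 and equivalence,
$\bar p_{\mathrm{env}}^{-1}(p_{\mathrm{env}}(o,x))=(o,H(x))$
defines a homeomorphism $H:\mathcal X\to\mathcal Y$ that carries each $P_u$ to $\bar P_u$, and $\bar s_l=H(\tilde s_l)$. For every Borel set $B\subseteq\mathcal X$,
\[
\int_B e^{\ell_u}\,dP_{u_0}=P_u(B)=\bar P_u(H(B))=\int_B e^{\bar\ell_u\circ H}\,dP_{u_0}.
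\]
Both integrands are continuous and $P_{u_0}$ has support $\mathcal X$, so
\begin{equation}
\label{eq:ratio}
\ell_u=\bar\ell_u\circ H\qquad\text{on }\mathcal X.
\end{equation}

\emph{Step 2: The exchange property.}
Fix $i$ and $j$. Write points of $\mathcal X$ as $(t,v)$, where $t$ is the $i$th coordinate and $v$ collects the others. With $\delta$ denoting a point mass, we claim that for all $t,t',v,v'$,
\begin{equation}
\label{eq:exchange}
\delta_{H_j(t,v)}+\delta_{H_j(t',v')}-\delta_{H_j(t',v)}-\delta_{H_j(t,v')}=0.
\end{equation}
Since $\ell_u$ is a sum of one-variable functions,
\[
\ell_u(t,v)+\ell_u(t',v')=\ell_u(t',v)+\ell_u(t,v').
\]
By Eq.~\eqref{eq:ratio} and Lemma~\ref{lem:pairs}, the claim therefore holds whenever the four points lie in one of the open sets $H^{-1}(N)$. In general, these sets cover the compact rectangle $[t,t']\times[v,v']\subseteq\mathcal X$, where brackets denote line segments. Cut the rectangle into a grid so fine that each cell lies in one such set, and add Eq.~\eqref{eq:exchange} over the cells. All terms cancel except those at the four outer corners, which proves the claim.

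\emph{Step 3: Each $H_j$ depends on one coordinate.}
The function $H_j$ maps onto $J_j$, so it is not constant. Changing one coordinate at a time, we find an index $i=\sigma(j)$ and values $t,t',v$ with $H_j(t,v)\ne H_j(t',v)$. The first mass in Eq.~\eqref{eq:exchange} must then cancel the last, so $H_j(t,v')=H_j(t,v)$ for all $v'$. Now apply Eq.~\eqref{eq:exchange} with an arbitrary $t''$ in place of $t'$. The first and last masses again cancel, leaving $H_j(t'',v')=H_j(t'',v)$ for all $t''$ and $v'$. Thus $H_j(x)=h_j(x_{\sigma(j)})$ on all of $\mathcal X$, where $h_j=H_j(\cdot,v)$.

\emph{Step 4: The scalar maps.}
Since $H$ is injective, it cannot ignore a coordinate. Hence $\sigma$ is onto and is a permutation. Each $h_j:I_{\sigma(j)}\to J_j$ is then a continuous bijection of intervals, so it is strictly monotone. It carries the $\sigma(j)$th marginal of $P_{u_0}$ to the $j$th marginal of $\bar P_{u_0}$. Therefore $\bar F_j\circ h_j$ equals $F_{\sigma(j)}$ if $h_j$ increases and $1-F_{\sigma(j)}$ if it decreases, which is Eq.~\eqref{eq:quantile}. Both distribution functions have positive continuous derivatives on their intervals, so $h_j$ is a diffeomorphism. It and its inverse are $C^3$ because the densities are $C^2$.
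\end{proof}

\section{Proof of Theorem~\ref{thm:dr}}
\label{app:dr}

\begin{proof}
Conditioning on $S$ gives $P[K(\widehat Q-Q)]=P[k(\widehat Q-Q)/e]$. Conditioning on $(S,A)$ gives $P[R]=-P[k(\widehat Q-Q)/\widehat e\,]$. With $D=k\,(1/e-1/\widehat e\,)$, it follows that
\[
\widehat\psi-\psi=(P_n-P)[K\widehat Q+R]-P_n[R]+P[D(\widehat Q-Q)].
\]
The first two terms are $o_P(1)$ by C2 and C3. The last has magnitude at most $\|D\|\,\|\widehat Q-Q\|$, and both factors are $O_P(1)$ by C1. If the critic is consistent, the second factor is $o_P(1)$. If the density estimate is consistent, the first factor is $o_P(1)$, because for every $M>0$,
\[
\|D\|\le Mc^{-2}\|\widehat e-e\|+c^{-1}\bigl\|k\,\mathbf 1_{\{|k|>M\}}\bigr\|,
\]
and the final term tends to zero as $M\to\infty$.
\end{proof}

\end{document}
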